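\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Perm}{\mathsf{P}}
\newcommand{\dm}{\delta_{\mathrm{m}}}
\newcommand{\ts}{\theta^*}
\newcommand{\hts}{\hat{\theta}^*}

\title{Sharp bounds for learning on entity-resolved data\\ via one linear equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Two parties hold different features of the same $n$ entities. They link their records, get $T$ swaps wrong, and fit a linear classifier by minimizing a ridge-regularized Taylor loss. The main theorem of Hardy et al.\ (2017) bounds the distance from this classifier to the one that perfect linkage would give. Its proof follows the minimizer through $2T$ Sherman--Morrison updates.

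We give a proof of about one page, which subtracts the two normal equations and takes one inner product. It uses a subset of the original assumptions and gives a bound linear in $T$ instead of quadratic, with the best constant for swaps between classes. It also shows that the original statement needs a correction: as printed, it fails on a sample of four examples. Our bound implies the printed one for exactly those error magnitudes and numbers of swaps for which the printed one is true, and replaces it for all the others.
\end{abstract}

\section{Introduction}

When a dataset is split by features between two organisations, its rows must be matched before anything is learned, and some of the matches will be wrong. \citet{hardy17} asked how far such mistakes move the learned classifier. Their answer, the theorem of their Section 7.3, is the basis of their results on margins, losses and generalization. It asserts that, for a sufficiently regularized loss,
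\begin{equation}\label{eq:old}
nX_*\|\hts-\ts\| \;\le\; \xi T^2\,\dm+\tfrac14\,\xi^{3/2}\,T\,T_+ .
\end{equation}
Here $\ts$ and $\hts$ are the optimal classifiers on the true and on the linked data, $X_*$ is the largest norm of an observation, and $\dm=X_*\|\ts\|$. The mistakes consist of $T$ swaps of relative magnitude $\xi$, of which $T_+$ act between classes. The proof computes the exact effect of each swap on an inverse Hessian, checks that each update is defined, finds the spectrum of each update, and then estimates products of $T$ matrices.

\medskip
\noindent\textbf{Contributions} --- We show that none of these steps is needed.
\begin{itemize}
\item Our first result is a short proof that, with $\zeta=\min\{\xi,2\}$,
\begin{equation}\label{eq:new}
nX_*\|\hts-\ts\| \;\le\; \tfrac14\,\zeta^2T\,\dm+\tfrac12\,\zeta\,T_+ .
\end{equation}
The proof involves no intermediate classifier and no matrix inverse.
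\item Our second result settles the status of \eqref{eq:old}. It cannot be proved in the generality in which it is printed, because it has counterexamples. For $0<\xi\le2$ (any permutation admits $\xi=2$), it is true if $T_+=0$ or $\xi T^2\ge4$, and false otherwise. For every triple $(\xi,T,T_+)$ for which it is true, including those with $\xi>2$, it follows from \eqref{eq:new} term by term.
\item As consequences, we obtain immunity of large margin examples to linkage errors, and a bound on the excess loss on the true data, both at faster rates than those of Hardy et al.
\end{itemize}

\noindent Section \ref{sec:related} discusses earlier work, Section \ref{sec:theory} gives the assumptions and results, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix. That of \eqref{eq:new} is complete in Sections \ref{app:notations}--\ref{app:main}.

\section{Related work}\label{sec:related}

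The model and the assumptions are those of \citet{hardy17}. Three elementary ingredients of our proof also appear in their appendix, and we derive them again: the normal equation, the effect of one swap on its coefficients, and the comparison of a mean squared deviation with a variance. The role of the mean operator $\sum_i y_ix_i$ is discussed by \citet{patrini14}. \citet[Theorem 6]{nock18} state \eqref{eq:old} for a wider family of Taylor losses. Our counterexamples satisfy their assumptions too, so that statement needs a correction as well. This line of work continues in \citet{nock21}, about whose statements we make no claim. We know of no earlier short proof or correction of \eqref{eq:old}. Table \ref{tab:compare} compares the original analysis with ours.

Controlling a minimizer by the curvature of the objective is the standard approach to the stability of regularized learning \citep{bousquet02}. The form we use, in which two optimality conditions are subtracted and tested against the difference of the minimizers, is that of the sensitivity lemma of \citet{chaudhuri11}. What we add to it is a curvature estimate that treats the two parties' features differently (Lemma \ref{lem:curv}). This estimate gives the sharp constant, and with it the exact range of validity of \eqref{eq:old}. A separate literature, for example \citet{slawski17}, designs estimators for mismatched data under a statistical model. The bounds here are deterministic.

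\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
 & this paper & \citet{hardy17}\\
\midrule
Minimizers used in the proof & $2$ & $T+1$\\
Sherman--Morrison updates & $0$ & $2T$\\
Growth in the number of swaps & linear & quadratic\\
Rate for the drift & $n^{-(1+\alpha)/2}$ & $n^{-\alpha}$\\
Rate for the excess loss & $n^{-(1+\alpha)}$ & $n^{-\alpha}$\\
\bottomrule
\end{tabular}
\caption{The two analyses. Rates are for $\alpha$-bounded permutations and fixed $\xi$.}
\label{tab:compare}
\end{table}

\section{Theoretical assessment of entity resolution mistakes}\label{sec:theory}

\subsection{Setting and parameters}

The true sample is $S^*=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb{R}^d$ and $y_i\in\{-1,1\}$. Norms are Euclidean, and $X_*=\max_i\|x_i\|>0$. For $\gamma>0$ and a symmetric matrix $\Gamma\succ0$, the ridge-regularized Taylor loss is
\[
\ell_{S^*}(\theta)=\log2+\frac1n\sum_{i=1}^n\Big(-\frac12\,y_i\,\theta^\top x_i+\frac18\,(\theta^\top x_i)^2\Big)+\gamma\,\theta^\top\Gamma\theta .
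\]
The coordinates are divided between two parties $\A$ and $\B$, and $\A$ holds the labels. For $x\in\mathbb{R}^d$ we write $x=x_\A+x_\B$, where $x_\F$ keeps the coordinates of party $\F$ and is zero elsewhere.

\subsubsection{Modelling the mistakes}

Linkage applies a permutation $\Perm_*$ to the $\B$-parts of the observations, and produces the sample $S=\{(\hat x_i,y_i)\}_{i=1}^n$. The minimizers of $\ell_{S^*}$ and $\ell_S$ are $\ts$ and $\hts$.

Fix a factorization of $\Perm_*$ into $T\ge1$ swaps, which may overlap. Swap $t$ exchanges the $\B$-parts currently in rows $u_\A(t)$ and $v_\A(t)$. These parts originally belonged to rows $u_\B(t)$ and $v_\B(t)$ respectively. Row $i$ after $t$ swaps is $\hat x_{ti}$. The number of swaps with $y_{u_\A(t)}\ne y_{v_\A(t)}$ is $T_+$, and $\rho=T_+/T$.

\subsubsection{Assumptions}

The following three definitions are due to \citet{hardy17}.

\paragraph{Magnitude of the mistakes ---}
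The first limits how much the exchanged records differ.
\begin{definition}
Let $0\le\epsilon\le1$ and $\tau\ge0$. The permutation $\Perm_*$ is \textbf{$(\epsilon,\tau)$-accurate} if, for all $t$ and all $w\in\mathbb{R}^d$,
\begin{align}
|(\hat x_{ti}-x_i)_\B^\top w| &\le \epsilon\,|x_i^\top w|+\tau\|w\| &&\text{for all } i,\label{eq:acc1}\\
|(x_{u_\F(t)}-x_{v_\F(t)})_\F^\top w| &\le \epsilon\max_{i\in\{u_\F(t),v_\F(t)\}}|x_i^\top w|+\tau\|w\| &&\text{for }\F\in\{\A,\B\}.\label{eq:acc2}
\end{align}
\end{definition}
\noindent We set $\xi=\epsilon+\tau/X_*$ and $\zeta=\min\{\xi,2\}$. If $\xi=0$ then $S=S^*$, so we assume $\xi>0$. Every permutation is $(0,2X_*)$-accurate, so the case of interest is $\zeta=\xi\le2$.

\paragraph{Number of mistakes ---}
The second turns bounds in $T$ into rates in $n$.
\begin{definition}
Let $0<\alpha\le1$. The permutation $\Perm_*$ is \textbf{$\alpha$-bounded} if $T\le(n/\xi)^{(1-\alpha)/2}$.
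\end{definition}
\noindent Equivalently, $\xi T^2/n\le C(n)$, where $C(n)=(\xi/n)^\alpha$.

\paragraph{Calibration ---}
For a unit vector $w$, let $\sigma^2(w)$ be the variance of the $n$ numbers $|x_i^\top w|$, which Hardy et al.\ call stretches. Thus
\begin{equation}\label{eq:var}
\sigma^2(w)=\min_{c\in\mathbb{R}}\ \frac1n\sum_i\big(|x_i^\top w|-c\big)^2 .
\end{equation}
\begin{definition}
\textbf{Data-model calibration} holds if $n\ge4\xi$ and
\begin{equation}\label{eq:cal}
X_*^2\le\frac{(1-\epsilon)^2}{8}\inf_{\|w\|=1}\sigma^2(w)+\gamma\,\lambda_{\min}(\Gamma).
\end{equation}
\end{definition}

\paragraph{Key parameters ---}
Hardy et al.\ use $\dm=X_*\|\ts\|$ and $\delta_\rho=\sqrt{\xi}\,\rho/4$. We also use
\[
D=\frac{\xi T}{2n}\,(\dm+\rho).
\]

\subsection{Error bounds for $\hts$ vs $\ts$}

\begin{theorem}\label{th:main}
If $\Perm_*$ is $(\epsilon,\tau)$-accurate and data-model calibration holds, then
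\[
X_*\|\hts-\ts\|\;\le\;\frac{\zeta^2T}{4n}\,\dm+\frac{\zeta\,T_+}{2n}\;\le\;D .
\]
If $\Perm_*$ is also $\alpha$-bounded, then $D\le\frac12(\xi/n)^{(1+\alpha)/2}(\dm+\rho)$.
\end{theorem}
\noindent(Proof in Appendix, Section \ref{app:main}.) Of the accuracy and calibration assumptions, only \eqref{eq:acc2} and \eqref{eq:cal} are used. A swap within a class contributes a term of second order in its magnitude, whereas a swap between classes contributes a term of first order.

We now compare this with the theorem of Hardy et al. Under the same assumptions, and for $\ts\ne0$, that theorem asserts
\begin{align}
\frac{\|\hts-\ts\|}{\|\ts\|}&\le\frac{\xi T^2}{n}\Big(1+\frac{\delta_\rho}{\dm}\Big),\label{eq:H1}\\
\frac{\|\hts-\ts\|}{\|\ts\|}&\le C(n)\Big(1+\frac{\delta_\rho}{\dm}\Big)\quad\text{whenever $\Perm_*$ is $\alpha$-bounded.}\label{eq:H2}
\end{align}
Multiplying \eqref{eq:H1} by $n\dm$ gives \eqref{eq:old}.

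\begin{theorem}\label{th:range}
Fix $\xi>0$ and integers $T\ge1$ and $0\le T_+\le T$. Consider all accurate and calibrated instances with these parameters and with $\ts\ne0$. If
\begin{equation}\label{eq:range}
T_+=0\qquad\text{or}\qquad T\xi^{3/2}\ge2\zeta ,
\end{equation}
then \eqref{eq:H1} and \eqref{eq:H2} hold for all of them. Otherwise, one of them violates both \eqref{eq:H1} and \eqref{eq:H2}. For every such triple with $T_+\ge1$, the constant $1/2$ in the term $\zeta T_+/(2n)$ of Theorem \ref{th:main} cannot be lowered.
\end{theorem}
\noindent(Proof in Appendix, Section \ref{app:range}.) For $\xi\le2$, the second alternative in \eqref{eq:range} reads $\xi T^2\ge4$.

\paragraph{A counterexample with four rows ---}
Give each party one coordinate, $\A$ having the first. Take $\gamma=1$, $\Gamma=I$ and the examples
\[
((0,1),+1),\qquad((0,0),-1),\qquad((0,1),-1),\qquad((1,0),+1).
\]
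Swap the $\B$-parts of the first two. This swap is $(0,1)$-accurate and $1$-bounded, $X_*=\xi=T=\rho=1$, and calibration holds. The minimizers are $\ts=(2/33,0)$ and $\hts=(2/33,-2/17)$. In both \eqref{eq:H1} and \eqref{eq:H2}, the left side is $33/17>1.9$ and the right side is $41/32<1.3$.

The exponent $3/2$ in \eqref{eq:old} comes from a slip in the original proof. In the estimate of the ``shift term'', a factor $\sqrt\xi/n$ is rewritten as $\sqrt\xi\cdot\xi/n$.

\paragraph{Outside the range \eqref{eq:range} ---}
The correction is mild. By Theorem \ref{th:main}, both \eqref{eq:H1} and \eqref{eq:H2} hold for all parameters once $\delta_\rho$ is replaced by $\rho/(2T)$. Moreover, \eqref{eq:H2} holds unchanged as soon as $nC(n)\ge4$, and hence for all large $n$ when $\xi$ and $\alpha<1$ are fixed. Indeed, in that case $(\xi/n)^{(1-\alpha)/2}\le\min\{1,\sqrt\xi/2\}$, so that $D\le C(n)(\dm+\delta_\rho)$.

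\subsection{Immunity of large margin classification}

\begin{theorem}\label{th:immune}
Suppose that $\Perm_*$ is $(\epsilon,\tau)$-accurate and data-model calibration holds. If an example $(x,y)$ satisfies $\|x\|\le X_*$ and $y\,x^\top\ts>D$, then $y\,x^\top\hts>0$.
\end{theorem}
\noindent(Proof in Appendix, Section \ref{app:immune}.) The margin required is proportional to the fraction $T/n$ of swaps. For $\alpha$-bounded permutations it is of order $n^{-(1+\alpha)/2}$, against $n^{-\alpha}$ in Section 7.4 of Hardy et al.

\subsection{Difference of Taylor losses on the true data}

\begin{theorem}\label{th:loss}
If $\Perm_*$ is $(\epsilon,\tau)$-accurate and data-model calibration holds, then
\[
\ell_{S^*}(\hts)-\ell_{S^*}(\ts)\le\tfrac98\,D^2 .
\]
If $\Perm_*$ is also $\alpha$-bounded and $n\ge3$, then $\frac98D^2\le\frac32(\dm+\delta_\rho)^2\,C(n)$.
\end{theorem}
\noindent(Proof in Appendix, Section \ref{app:loss}.) The loss bound in Section 7.5 of Hardy et al.\ is this last expression plus a nonnegative term. It is therefore true for all $n\ge3$, whether or not \eqref{eq:range} holds.

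\section{Conclusion}\label{sec:conclusion}

The effects of successive swaps on the normal equation simply add up, whereas their effects on its solution have to be composed. Working with the equation gives a short proof of a sharp bound, and determines when the bound of Hardy et al.\ is valid. Their qualitative conclusions about the classifier and its loss survive, with better rates: large margins protect against linkage errors, and the errors between classes are the costly ones. We have not revisited their generalization theorem or their protocol.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{\Roman{section}}
\section*{Appendix}

\section{Proofs}

\subsection{Notations}\label{app:notations}

Let
\[
H=\sum_ix_ix_i^\top+8n\gamma\Gamma,\qquad \mu=\sum_iy_ix_i,
\]
and define $\hat H$ and $\hat\mu$ in the same way from $S$. Since $\ell_{S^*}(\theta)=\log2+(\theta^\top H\theta-4\mu^\top\theta)/(8n)$ and $H\succ0$, we have $H\ts=2\mu$. Likewise $\hat H\hts=2\hat\mu$. Put $\Delta=\hts-\ts$ and
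\[
a_t=(x_{u_\A(t)}-x_{v_\A(t)})_\A,\qquad b_t=(x_{u_\B(t)}-x_{v_\B(t)})_\B .
\]

\subsection{Helper Lemma}

\begin{lemma}\label{lem:curv}
Under \eqref{eq:cal}, every unit vector $w$ satisfies $w^\top\hat Hw\ge4nX_*^2\,(1+\|w_\B\|^2)$.
\end{lemma}
\begin{proof}
Let $z_i=x_i^\top w$, and let $z_i'$ be the inner product of $w$ with the row of $S$ that received the $\B$-part of $x_i$. That row differs from $x_i$ only in its $\A$-part, so $|z_i'-z_i|\le c$, where $c=2X_*\|w_\A\|$. Hence
\[
(z_i')^2\ge z_i^2-2c|z_i|=(|z_i|-c)^2-c^2 .
\]
Averaging over $i$, and using \eqref{eq:var} and then \eqref{eq:cal}, we get
\[
\tfrac1n\,w^\top\hat Hw\;\ge\;\sigma^2(w)-c^2+8\gamma\lambda_{\min}(\Gamma)\;\ge\;8X_*^2-4X_*^2\|w_\A\|^2\;=\;4X_*^2(1+\|w_\B\|^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

Taking $w=a_t$ and $w=b_t$ in \eqref{eq:acc2} gives $\|a_t\|,\|b_t\|\le\epsilon X_*+\tau=\xi X_*$. Both norms are also at most $2X_*$, so they are at most $\zeta X_*$.

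Swap $t$ adds $-b_t$ to row $u_\A(t)$ and $b_t$ to row $v_\A(t)$. It therefore changes $\mu$ by $-(y_{u_\A(t)}-y_{v_\A(t)})\,b_t$. It only reorders the $\B$-parts, so it preserves the two diagonal blocks of $H$, and it changes the off-diagonal blocks by $-(a_tb_t^\top+b_ta_t^\top)$. Subtracting the two normal equations thus gives
\[
\hat H\Delta=(H-\hat H)\ts+2(\hat\mu-\mu)=\sum_{t=1}^T(a_tb_t^\top+b_ta_t^\top)\,\ts-2\sum_{t=1}^T(y_{u_\A(t)}-y_{v_\A(t)})\,b_t .
\]
Since $a_t\perp b_t$, the matrix $a_tb_t^\top+b_ta_t^\top$ has operator norm $\|a_t\|\|b_t\|\le\zeta^2X_*^2$. In the last sum, $T_+$ of the label differences are $\pm2$ and the others vanish.

Write $\Delta=\|\Delta\|\,w$ with $\|w\|=1$, and let $s=\|w_\B\|$, so that $|b_t^\top w|\le\zeta X_*s$. Take the inner product of the equation with $w$ and apply Lemma \ref{lem:curv}:
\begin{equation}\label{eq:key}
4nX_*^2(1+s^2)\,\|\Delta\|\;\le\;w^\top\hat H\Delta\;\le\;X_*\big(\zeta^2T\dm+4\zeta T_+\,s\big).
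\end{equation}
As $1+s^2\ge\max\{1,2s\}$, division by $4nX_*(1+s^2)$ gives the first inequality of the theorem. The second follows from $\zeta\le\xi$ and $\zeta^2\le2\xi$. The final claim follows by substituting the bound on $T$ into $D$.\qed

\subsection{Proof of Theorem \ref{th:range}}\label{app:range}

Suppose that \eqref{eq:range} holds. Then $\frac12\zeta T_+\le\frac14\xi^{3/2}TT_+$, and in all cases $\frac14\zeta^2T\le\xi T^2$. So Theorem \ref{th:main} gives \eqref{eq:old}, which is \eqref{eq:H1}. If $\Perm_*$ is $\alpha$-bounded, then $\xi T^2/n\le C(n)$ and \eqref{eq:H2} follows.

For the remaining claims, let $T_+\ge1$. Give each party one coordinate, and take $\gamma=1$, $\Gamma=I$ and $n\ge\max\{4\xi,4T+1\}$. The sample $S^*$ consists of
\begin{itemize}
\item $T$ groups, each made of the four examples $((0,\pm\zeta/2),\pm1)$;
\item one example $((1,0),+1)$, and $n-4T-1$ copies of $((0,0),+1)$.
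\end{itemize}
In each group, swap the $\B$-parts of $((0,\zeta/2),+1)$ and $((0,-\zeta/2),y)$, with $y=-1$ in $T_+$ of the groups and $y=+1$ in the others. Then $X_*=1$ and calibration holds. The swaps are disjoint, with $a_t=0$ and $\|b_t\|=\zeta$, so the permutation is $(0,\xi)$-accurate. We have
\[
H=\hat H=\mathrm{diag}(8n+1,\;8n+T\zeta^2),\qquad\mu=(1,0),\qquad\hat\mu=(1,-2\zeta T_+).
\]
Hence $\ts\neq0$ and, as $n\to\infty$,
\[
\dm=\frac{2}{8n+1}\to0,\qquad nX_*\|\Delta\|=\frac{4n\zeta T_+}{8n+T\zeta^2}\to\frac{\zeta T_+}{2}.
\]
This shows that the constant $1/2$ cannot be lowered. The right side of \eqref{eq:old} tends to $\frac14\xi^{3/2}TT_+$, which is less than $\frac12\zeta T_+$ when \eqref{eq:range} fails. In that case \eqref{eq:H1} is violated for all large $n$. Finally, for large $n$ the number $\alpha=1-2\log T/\log(n/\xi)$ lies in $(0,1]$ and satisfies $C(n)=\xi T^2/n$. With this $\alpha$ the permutation is $\alpha$-bounded, and \eqref{eq:H2} is violated too.\qed

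\subsection{Proof of Theorem \ref{th:immune}}\label{app:immune}

By the Cauchy--Schwarz inequality and Theorem \ref{th:main}, $y\,x^\top\hts\ge y\,x^\top\ts-X_*\|\Delta\|>0$.\qed

\subsection{Proof of Theorem \ref{th:loss}}\label{app:loss}

The loss $\ell_{S^*}$ is quadratic with minimizer $\ts$, so the difference of losses equals $\Delta^\top H\Delta/(8n)$. By \eqref{eq:key} and Theorem \ref{th:main},
\[
\Delta^\top\hat H\Delta\le X_*\|\Delta\|\cdot4\xi T(\dm+\rho)\le8nD^2,
\qquad
\Delta^\top(H-\hat H)\Delta\le\sum_i(x_i^\top\Delta)^2\le nD^2 .
\]
Adding these gives the first claim. For the second, $n\ge4\xi$ and $n\ge3$ give
\[
\sqrt{\xi/n}\,(\dm+\rho)\le\frac{\dm}{2}+\frac{4\delta_\rho}{\sqrt3}\le\frac{4}{\sqrt3}\,(\dm+\delta_\rho).
\]
Therefore
\[
\frac98D^2=\frac{9}{32}\cdot\frac{\xi T^2}{n}\cdot\frac{\xi}{n}(\dm+\rho)^2\le\frac32\,C(n)\,(\dm+\delta_\rho)^2 ,
\]
as claimed.\qed

\end{document}
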